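\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,theorem,cite}
\usepackage[inline]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ttt}{\textup{\sf T}}
\newcommand{\intD}{\operatorname{int}\Delta_r}

\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theorembodyfont{\rmfamily}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Nonlinear Mixtures on the Simplex:\\ Identifiability without Derivatives}
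\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear mixtures are often observed through unknown nonlinear distortions, one for each channel. Yang, Fu, Sidiropoulos and Huang showed that these distortions can be identified when the latent vectors range over the probability simplex: if the corrected channels add up to one, and the compositions of correction and distortion are all convex or all concave, then the compositions are affine. Their analysis and its successors differentiate a functional equation twice. This work proves the theorem in a few lines from the definition of convexity. The proof uses no smoothness, no coordinates on the simplex, and no condition on the mixing matrix or the dimensions. An example shows that the domain on which it gives the conclusion is the correct one. The same argument yields exact removal of the nonlinearity from finitely many samples.
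\end{abstract}

\section{Introduction}

In a linear mixture model (LMM) on the simplex, each data vector is a convex combination of a few basis vectors. The weights are the quantities of interest, e.g., the proportions of the materials in a hyperspectral pixel. They can be identified by volume minimization when they are sufficiently spread out \cite{fu2015}. If each sensor also applies an unknown nonlinear function, that function has to be undone first.

Such \emph{post-nonlinear} mixtures were studied for independent sources by Taleb and Jutten \cite{taleb1999}. Weights that sum to one are dependent, and Yang, Fu, Sidiropoulos and Huang \cite{yang2019,yang2020} made this constraint the basis of an identification criterion: apply a correction to each channel so that the outputs sum to one again. Their main result \cite[Theorem~2]{yang2019} says that the criterion removes the nonlinearity, provided that the composite functions are all convex or all concave. Lyu and Fu replaced convexity by genericity of the mixing matrix and a bound on the number of channels \cite{lyu2021}, and later went beyond the simplex \cite{lyu2022}. The proofs in \cite{yang2019,lyu2021,lyu2022} all derive linear equations for the second derivatives of the composite functions, and then study the signs or the rank of the coefficients.

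One may ask how much of this is needed for the theorem of Yang et al. None of it is. A convex function lies below each of its chords. Along a segment in the simplex, the gaps between chord and function are therefore nonnegative in every channel. They add up to the gap of the constant function $1$, which is zero. So every gap is zero, and every composite function is affine.

\paragraph{Contributions.}
This work offers the following.
\begin{enumerate}
\item \textbf{A derivative-free proof.} We prove \cite[Theorem~2]{yang2019} by the argument just described. Of the three groups of model assumptions made there, only invertibility of the distortions is used, and only to write down their inverses.
\item \textbf{The domain of identification.} We make explicit the intervals on which the conclusion holds, and show that it can fail everywhere outside their closures, even under all the original assumptions.
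\item \textbf{Two complements.} We give a short proof of the accompanying feasibility result, and a finite-sample form of the asymptotic corollary in \cite{yang2019}. The main proof depends on neither.
\end{enumerate}
The underlying principle, that convex functions with an affine sum are themselves affine, is folklore; it follows from the first definitions of convex analysis \cite[Sec.~4]{rockafellar1970}. We claim only the observation that it gives the whole identifiability theorem, which to our knowledge has not been recorded. The model and the criterion are due to \cite{yang2019}.

\paragraph{Notation.}
We keep the symbols of \cite{yang2019}. Thus $[M]=\{1,\dots,M\}$, the $i$-th row of $\A\in\R^{M\times r}$ is $\ba_i^\ttt$, and $\x(i)$ is the $i$-th entry of $\x$. We write $\one$ for an all-ones vector and $\be_i$ for a coordinate vector. The relative interior of the probability simplex is $\intD=\{\s\in\R^r \mid \s>\zero,\ \one^\ttt\s=1\}$.

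\section{Preliminaries}\label{sec:prelim}

A function $\psi$ on an interval $I$ is \emph{convex} if
\begin{align}\label{eq:convex}
\lambda\psi(t)+(1-\lambda)\psi(t')-\psi\big(\lambda t+(1-\lambda)t'\big)\ \geq\ 0
\end{align}
for all $t,t'\in I$ and $\lambda\in[0,1]$. It is \emph{concave} if the reverse inequality holds, and \emph{affine} if its graph lies on a line. The main proof needs nothing else.

For comparison, let us recall the existing approach to the equation $\sum_i\psi_i(\ba_i^\ttt\s)=1$ on $\intD$. One assumes that the $\psi_i$ are twice differentiable, eliminates $s_r=1-s_1-\dots-s_{r-1}$, and differentiates with respect to $s_p$ and $s_q$. As in \cite{lyu2021}, this gives
\begin{align}\label{eq:hessian}
\sum_{i=1}^M\big(\ba_i(p)-\ba_i(r)\big)\big(\ba_i(q)-\ba_i(r)\big)\,\psi_i''(\ba_i^\ttt\s)=0,\qquad p,q\in[r-1].
\end{align}

The proof in \cite{yang2019} takes $(p,q)=(1,2)$ and argues that terms of one sign with zero sum must vanish.\footnote{Numbering and comments on the proof refer to the January 2019 preprint \cite{yang2019}. We know the journal version \cite{yang2020} only through the account in \cite{lyu2021}.} The weights are written there as $\ba_i(1)\ba_i(2)$, which overlooks the dependence of $s_r$ on the other variables. The weights in \eqref{eq:hessian} can be negative for a positive matrix: the row $[1,3,2]$ gives $-1$. The step can be repaired by taking $p=q$, summing over $p$, and treating constant rows separately. The repaired proof still needs coordinates, two differentiations and an examination of the weights, and it applies to twice differentiable functions only. We keep the idea of adding terms of one sign, but apply it to \eqref{eq:convex}, where no weights arise.

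Lyu and Fu \cite[Theorem~2]{lyu2021} instead show that the system \eqref{eq:hessian} has full column rank for almost every $\A$ when $3\leq r\leq M\leq r(r-1)/2$. Their result needs no convexity but restricts $\A$ and $M$, so it neither contains nor follows from the theorem proved here.

\section{The nonlinear mixture model}

\subsection{The model}
The observations are
\begin{align}\label{eq:model}
\x_j(i)=\phi_i(\ba_i^\ttt\s_j),\qquad i\in[M],\ j\in[N],
\end{align}
where the matrix $\A$, the latent vectors $\s_j\in\intD$ and the scalar functions $\phi_i$ are unknown. A learner applies a function $f_i$ to channel $i$, and $k_i=f_i\circ\phi_i$ is the resulting composite function. The setting of \cite{yang2019} is as follows.
\begin{enumerate}[label={(A\arabic*)},leftmargin=*]
\item Each $\phi_i$ has an inverse and a second derivative.
\item $M\geq r\geq3$; no entry of $\A$ is negative; two of its columns are strictly positive; and $\A$ is \emph{incoherent}, i.e., it is tall, has full rank, and has no $\be_i$ in its range.
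\item The latent vectors follow a Dirichlet distribution on $\intD$.
\end{enumerate}

In this model, the possible inputs to channel $i$ form the set
\begin{align}\label{eq:Ii}
I_i=\{\ba_i^\ttt\s \mid \s\in\intD\}.
\end{align}
It is the open interval between the smallest and largest entries of $\ba_i$, or a single point if these agree. The possible observations in that channel form $\phi_i(I_i)$. These two sets are the domains of $k_i$ and $f_i$ that matter.

\subsection{Functional equations on a convex set}
The only property of the simplex that we use is its convexity, so we state the key step for any convex set.

\begin{Lemma}\label{lem:main}
Let $\cC\subseteq\R^r$ be nonempty and convex, and let $\ba_1,\dots,\ba_M\in\R^r$ be arbitrary. For each $i$, let $\psi_i$ be a real function on the interval $\ba_i^\ttt\cC=\{\ba_i^\ttt\s\mid\s\in\cC\}$. If these functions are all convex or all concave, and
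\begin{align}\label{eq:fe}
\sum_{i=1}^M\psi_i(\ba_i^\ttt\s)=1,\qquad\forall\,\s\in\cC,
\end{align}
then each $\psi_i$ is affine on $\ba_i^\ttt\cC$.
\end{Lemma}
The proof is the first paragraph of the appendix.

\subsection{Identification of the nonlinear functions}
Taking $\cC=\intD$ gives the theorem of Yang et al.\ under weaker hypotheses.

\begin{Theorem}{(Main result)}\label{thm:main}
Let $\A$ be any real $M\times r$ matrix and let $\phi_1,\dots,\phi_M$ be invertible, as is the case under (A1)--(A3). Suppose that the functions $k_i=f_i\circ\phi_i$ are all convex or all concave on their intervals $I_i$, and that
\begin{align}\label{eq:criterion}
\sum_{i=1}^M k_i(\ba_i^\ttt\s)=1,\qquad\forall\,\s\in\intD.
\end{align}
Then for each $i\in[M]$ there are constants $d_i$ and $b_i$ such that
\begin{enumerate}[label=(\alph*)]
\item $k_i(t)=d_it+b_i$ for all $t\in I_i$;
\item $f_i(x)=d_i\phi_i^{-1}(x)+b_i$ for all $x\in\phi_i(I_i)$.
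\end{enumerate}
\end{Theorem}
See the appendix for the proof. The domains in (a) and (b) deserve a comment.

\begin{Remark}\label{rem:domain}
The statement in \cite{yang2019} names no domain, and its proof evaluates $k_i''$ only at points of $I_i$. It has to be read as above, because it is false on $\R$, and even on $(0,1)$. To see this, let
\begin{align}\label{eq:example}
\A=\frac18\begin{bmatrix}\B\\ \B\end{bmatrix},\qquad
\B=\begin{bmatrix}2&1&1\\1&2&1\\1&1&2\end{bmatrix},\qquad
\phi_i(t)=t+\max\{t-\tfrac14,0\}^3,\qquad f_i(x)=x.
\end{align}
The matrix $\A$ is positive and has rank $3$. It is incoherent, since every vector in its range consists of two equal halves. Each $k_i=\phi_i$ is a convex, twice differentiable, increasing bijection of $\R$. Thus (A1) and (A2) hold, and any Dirichlet distribution may be used in (A3). On $I_i=(1/8,1/4)$ we have $k_i(t)=t$, and $\one^\ttt\A=\one^\ttt$, so \eqref{eq:criterion} holds. Yet $k_i$ is not affine on $(0,1)$.

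The same obstruction exists for every $\A$. Adding $\operatorname{dist}(t,I_i)^3$ to a convex $k_i$ preserves convexity, twice differentiability and \eqref{eq:criterion}, and makes $k_i$ strictly convex on every interval outside the closure of $I_i$. At the endpoints of $I_i$, formula (a) persists whenever $k_i$ is continuous there.
\end{Remark}

Let us go through the roles of the assumptions. Invertibility of $\phi_i$ enters only in (b). Smoothness, (A2) and (A3) are not used, so the theorem also covers, e.g., piecewise linear $f_i$. If $f_i$ is injective and $I_i$ is not a single point, then $d_i\neq0$, since $k_i$ is injective. Finally, convex and concave channels cannot be mixed. For the matrix in \eqref{eq:example}, whose first and fourth rows agree, \eqref{eq:criterion} is solved by $k_1(t)=t+t^2$, $k_4(t)=t-t^2$ and $k_i(t)=t$ for the other $i$.

\subsection{Feasibility of \eqref{eq:criterion}}
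In \cite{yang2019}, incoherence serves to show that the criterion has invertible solutions. If $\A^\ttt\bd=\one$ and no entry of $\bd$ is zero, then the functions $f_i=\bd(i)\phi_i^{-1}$ are invertible and satisfy \eqref{eq:criterion}, because $\bd^\ttt\A\s=\one^\ttt\s=1$.

\begin{Prop}{(\cite[Proposition~1]{yang2019})}\label{prop:feas}
If $\A$ is incoherent, then $\A^\ttt\bd=\one$ has a solution with no zero entry.
\end{Prop}
The original proof constructs $\bd$ through two auxiliary lemmas. The appendix shows directly that almost every solution will do.

\subsection{Learning from finitely many samples}
A learner can impose \eqref{eq:criterion} only at the data. This is handled in \cite[Corollary~1]{yang2019} by letting $N\to\infty$, while \cite{lyu2021,lyu2022} give approximate guarantees for finite $N$ without assuming convexity. Under convexity, Lemma~\ref{lem:main} gives an exact guarantee for finite $N$.

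\begin{Corollary}\label{cor:finite}
In model \eqref{eq:model}, suppose that one of $\s_1,\dots,\s_N$ lies in the relative interior of their convex hull. Let the $k_i$ be all convex or all concave on their intervals $I_i$, and let $\sum_{i=1}^M f_i(\x_j(i))=1$ for every $j\in[N]$. Then each $k_i$ is affine on $[\min_j\ba_i^\ttt\s_j,\ \max_j\ba_i^\ttt\s_j]$.
\end{Corollary}

For independent samples from a Dirichlet distribution, the geometric condition holds for all large $N$ with probability one. Indeed, the first $r$ samples are almost surely affinely independent. The relative interior of their convex hull then has positive probability, so some later sample almost surely falls in it. That sample stays in the relative interior as the hull grows.

\section{Conclusion}
The identifiability theorem of Yang et al.\ follows by adding the convexity inequalities of the channels. This proves it for every mixing matrix, without smoothness, on the full range of inputs that the model can produce. The hypothesis that does the work is the common convexity or concavity of the composite functions. As noted in \cite{lyu2021}, it is hard to enforce when the distortions are unknown, and the present proof does not change that.

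\section*{Appendix: Proofs}

\textbf{\emph{Proof of Lemma~\ref{lem:main}:}}
Let $\bu,\bv\in\cC$ and $\lambda\in[0,1]$, and put $\s=\lambda\bu+(1-\lambda)\bv\in\cC$. By \eqref{eq:convex}, the $M$ numbers
\begin{align*}
\lambda\psi_i(\ba_i^\ttt\bu)+(1-\lambda)\psi_i(\ba_i^\ttt\bv)-\psi_i(\ba_i^\ttt\s),\qquad i\in[M],
\end{align*}
are all nonnegative or all nonpositive. By \eqref{eq:fe}, their sum is $\lambda+(1-\lambda)-1=0$. Hence each is zero. For a given $i$, any two points of $\ba_i^\ttt\cC$ have the form $\ba_i^\ttt\bu$ and $\ba_i^\ttt\bv$, so $\psi_i$ coincides with each of its chords. Thus any three points of its graph are collinear, and $\psi_i$ is affine. $\blacksquare$

\medskip
\textbf{\emph{Proof of Theorem~\ref{thm:main}:}}
Part (a) is Lemma~\ref{lem:main} with $\cC=\intD$ and $\psi_i=k_i$. For (b), substitute $t=\phi_i^{-1}(x)$ in (a), as in \cite{yang2019}. $\blacksquare$

\medskip
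This completes the proof of the main result. The two complements follow.

\medskip
\textbf{\emph{Proof of Proposition~\ref{prop:feas}:}}
Since $\A^\ttt$ has full row rank, the solution set $\mathcal{L}=\{\bd\mid\A^\ttt\bd=\one\}$ is nonempty, and it is a translate of $\operatorname{Null}(\A^\ttt)$. Since $\be_i\notin\operatorname{Range}(\A)=\operatorname{Null}(\A^\ttt)^\perp$, the coordinate $\bd(i)$ is not constant on $\mathcal{L}$. It therefore vanishes only on a hyperplane of $\mathcal{L}$. The union of these $M$ hyperplanes has measure zero in $\mathcal{L}$, and any $\bd\in\mathcal{L}$ outside it is as required. $\blacksquare$

\medskip
\textbf{\emph{Proof of Corollary~\ref{cor:finite}:}}
We treat the convex case; in the concave case the inequalities for $F$ below are reversed. Let $\cC$ be the convex hull of the samples, with $\s_1$, say, in its relative interior. The function $F(\s)=\sum_i k_i(\ba_i^\ttt\s)$ is convex and equals $1$ at every sample, so $F\leq1$ on $\cC$.

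We now repeat the usual proof of the maximum principle for convex functions \cite[Theorem~32.1]{rockafellar1970}. Given $\bu\in\cC$, the segment from $\bu$ to $\s_1$ can be prolonged within $\cC$, so $\s_1=\lambda\bu+(1-\lambda)\bv$ for some $\bv\in\cC$ and $\lambda\in(0,1)$. Then
\begin{align*}
1=F(\s_1)\leq\lambda F(\bu)+(1-\lambda)F(\bv)\leq\lambda F(\bu)+1-\lambda,
\end{align*}
which gives $F(\bu)\geq1$. Hence $F=1$ on $\cC$. By Lemma~\ref{lem:main}, each $k_i$ is affine on $\ba_i^\ttt\cC=[\min_j\ba_i^\ttt\s_j,\ \max_j\ba_i^\ttt\s_j]$. $\blacksquare$

\end{document}
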